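# Exponential Oscillation of Envelope Derivatives in Well-Conditioned Linear and Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

We show that the derivative of an optimal value with respect to a parameter in the constraint matrix can be unstable throughout the parameter range, even in a well-conditioned problem. For every $n$ there is a linear program, with a matrix affine in $\theta\in[-1,1]$, whose optimal value is a sawtooth of $2^n$ equally long pieces with slopes $\pm1$. Its size, coefficients, feasible points and optimal dual solutions are bounded by a polynomial in $n$. The exponent is optimal up to a polynomial, and no such family exists for perturbations of bounded rank. We deduce lower bounds for two-stage stochastic programs that obey the same polynomial bounds and whose optimal values are easy to approximate. Finding their derivative at a random $\theta$ with error below $1/2$ can require order $4^n$ samples, and is #P-hard under randomized reductions.

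*Key words:* sensitivity analysis, parametric linear programming, stochastic programming, extended formulations

## 1. Introduction

Optimization models are solved approximately, and their parameters are estimated. A derivative of the optimal value is therefore useful only if it survives small errors in the parameter and in the distribution of the data. In this paper, we ask whether this is guaranteed at a typical parameter value.

Terça and Wozabal (2021) compute derivatives of multi-stage stochastic linear programs (MSLPs) from optimal primal and dual solutions, allowing the parameter $\theta$ to enter all of the data. For finitely many scenarios and data affine in $\theta$, their analysis gives finitely many kinks, so a random $\theta$ avoids them. Given the optimal policy, their sampling estimator converges at rate $K^{-1/2}$ in the sample size $K$. They also expect a good approximation of the random process to yield accurate derivatives. Guigues et al. (2023) develop a related approach through the dual problem.

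One would like quantitative versions of these statements. In a well-conditioned problem, a random $\theta$ should be at inverse polynomial distance from any substantial change of slope. Polynomially many samples should then determine the derivative, even if the policy has to be computed from them. When $\theta$ enters only the objective or only the right-hand side, convexity or concavity of the optimal value gives stability of this kind.

We show that both statements fail for parameters in the matrix. The basic example is a deterministic linear program with polynomially bounded size and conditioning whose derivative alternates between $1$ and $-1$ on $2^n$ intervals of equal length (Theorem 1). A complementary bound shows that the perturbation in any such example must have rank of order at least $n/\log n$ (Theorem 2). From the example we obtain a sampling lower bound and a hardness result for two-stage problems, both at constant accuracy and at a random parameter (Theorems 3 and 4).

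Exponentially many kinks have been known since Murty (1980), but in his example the slope is monotone. For matrix perturbations, Derval et al. (2024) illustrate that a grid of parameter values can miss sharp changes. Boveroux et al. (2026) prove that optimizing the optimal value over $\theta$ is NP-hard, using a perturbation of rank two and exponentially large coefficients. By Theorem 2, no rescaling of a construction of bounded rank gives Theorem 1.

In stochastic programming, two-stage optimal values are #P-hard to compute exactly or to exponentially small error (Dyer and Stougie 2006, Hanasusanto et al. 2016). Under boundedness and Lipschitz assumptions, sampling achieves inverse polynomial error (Shapiro and Nemirovski 2005). Our results show that this second fact does not extend to derivatives. To our knowledge, neither the example nor these consequences were known.

The construction borrows several tools. The passage from a nonnegative factorization to a linear program is due to Yannakakis (1991), and Faenza et al. (2015) relate such factorizations to randomized protocols. Repeated folding of an interval is used in the spirit of Ben-Tal and Nemirovski (2001) and Hrubeš (2012). We avoid exponentially large multipliers by locating the first difference of two strings through hashing, an idea from communication complexity (Nisan 1993, Feige et al. 1994). Hashing along a tree goes back to Wegman and Carter (1981). The new ingredient is a version of this search whose *error bounds* themselves have nonnegative factorizations of polynomial size.

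Section 2 contains the example and the rank bound. Section 3 treats two-stage problems. Section 4 shows that, with many stages, a single coefficient can cause similar oscillations. Section 5 concludes.

## 2. Oscillating Optimal Values

In this section, we set $\Theta=[-1,1]$ and study problems of the form

$$V(\theta)=\max\{\langle c,x\rangle : (A+\theta B)x\le b\},\qquad \theta\in\Theta. \tag{1}$$

We call (1) *$M$-regular* if the following hold:

- It has at most $M$ variables and $M$ constraints, and all entries of $A,B,b,c$ lie in $[-M,M]$.
- For every $\theta\in\Theta$, all feasible points satisfy $\|x\|_\infty\le M$.
- Some point $\bar x$ satisfies all constraints with slack at least $1/M$ for every $\theta\in\Theta$.

Let $x(\theta)$ and $\lambda(\theta)$ be any optimal primal and dual solutions. Since $\|\lambda(\theta)\|_1/M\le V(\theta)-\langle c,\bar x\rangle$, we have $\|\lambda(\theta)\|_1\le 2M^4$. Evaluating the Lagrangian for the parameter $t$ at $(x(t),\lambda(s))$ gives

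$$V(s)-V(t)+(t-s)H(s,t)\ge0\qquad\text{for all } s,t\in\Theta, \tag{2}$$

where $H(s,t)=-\langle\lambda(s),Bx(t)\rangle$ and $|H|\le 2M^7$. The envelope formula returns $H(\theta,\theta)$.

We reverse this reasoning. For a prescribed $V$, we find an $H$ for which (2) has a short certificate, and we turn the certificate into a linear program. Fix $n\ge2$ and define

$$u_0(\theta)=\theta,\qquad u_k(\theta)=|u_{k-1}(\theta)|-2^{-k}.$$

Then $|u_k|\le2^{-k}$. Divide $\Theta$ into $2^n$ closed intervals of length $2^{1-n}$, called *cells*. The sawtooth $u_n$ is affine on each cell, with slopes alternating between $-1$ and $1$.

Let $\Omega$ be the disjoint union of the cells, so that a common endpoint of two cells occurs twice. For $k\in[n]=\{1,\dots,n\}$, let $\sigma_k:\Omega\to\{\pm1\}$ be the sign of $u_{k-1}$ in the interior of the cell. We write

$$\pi_k=\sigma_1\cdots\sigma_k,\qquad a_k=|u_{k-1}|=\sigma_ku_{k-1},\qquad e_k(s,t)=\mathbf 1\{\sigma_k(s)\ne\sigma_k(t)\},$$

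and $\pi_0=1$.

A function on $\Omega\times\Omega$ is *short* if it is a sum of $n^{O(1)}$ products $\alpha(s)\beta(t)$ whose factors are nonnegative, bounded by $n^{O(1)}$ and affine on each cell. We also require that the values of the factors at the endpoints of a given cell are rational and computable in time $n^{O(1)}$. A short function is *flat* if its factors are constant on each cell.

We write $X\preceq Y$ if $Y-X$ is short, and call the relation flat if $Y-X$ is flat. Three rules will be used.

1. Polynomially many relations can be added or averaged.
2. A relation can be multiplied by a flat function, and a flat relation by a short function.
3. Suppose $\omega$ is constant on cells and takes values in a set of size $n^{O(1)}$, and $0\le\psi\le n^{O(1)}$, both computable in polynomial time. Then $\psi(\omega(s),\omega(t))=\sum_{o}\psi(\omega(s),o)\mathbf 1\{\omega(t)=o\}$ is flat.

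The rules are nested only a bounded number of times below, so all hidden exponents are absolute constants. Our first lemma provides a substitute $F_k$ for the indicator that the signs of $s$ and $t$ first differ at position $k$.

LEMMA 1. *Let $\varepsilon=1/22$. There are flat functions $F_1,\dots,F_n$ with $F_k=e_kF_k$ that satisfy, for all $j\in[n]$, the flat relations*

$$e_j\sum_{k>j}F_k\preceq\varepsilon e_j,\qquad\quad e_j\sum_{k\le j}F_k\succeq(1-\varepsilon)e_j. \tag{3}$$

*Proof.* Let $m\ge2$ be the smallest integer with $m^m\ge n$, and choose a prime $q$ with $88m^3\le q\le176m^3$. Since $m^m\le n^3$ and $q\le m^{11}$, we have $q^m=n^{O(1)}$.

Consider the complete ordered $m$-ary tree of height $m$, with leaves numbered from left to right. Put $\sigma_k=1$ for $k>n$. For a seed $y\in\mathbb F_q^m$, define labels $\ell_v:\Omega\to\mathbb F_q$ as follows. A leaf $k$ has label $\sigma_k$. A node $v$ of height $l\geq 1$ with children $v_1,\dots,v_m$ has label

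$$\ell_v=\sum_{i=1}^m\ell_{v_i}\,y_l^{\,i-1}.$$

Call $v$ *marked* if $\ell_v(s)\ne\ell_v(t)$. A leaf $k\le n$ is marked exactly when $e_k=1$, the other leaves are unmarked, and every marked inner node has a marked child.

For fixed $y$, we call a function *local* if it depends only on the labels at $s$ and $t$ of $O(m)$ fixed nodes. By rule 3, all nonnegative local functions occurring below are flat.

For a child $v_i$ of $v$, define

$$J(v_i)=\mathbf 1\{v_i\text{ marked}\}\cdot\frac1q\,\Big|\Big\{\zeta\in\mathbb F_q:\ \sum_{i'<i}\big(\ell_{v_{i'}}(s)-\ell_{v_{i'}}(t)\big)\zeta^{i'-1}=0\Big\}\Big|.$$

This equals $0$ for an unmarked child and $1$ for the leftmost marked child. For the other marked children it is at most $m/q$, because a nonzero polynomial of degree below $m$ has fewer than $m$ roots. Hence $\sum_iJ(v_i)\le\kappa:=1+m^2/q$, and $\kappa^m\le2$.

Split $J(v_i)$ according to $\zeta$, the value of $\ell_{v_i}(t)$, and the value of $\sum_{i'<i}\ell_{v_{i'}}(t)\zeta^{i'-1}$. This writes it as a sum of $q^3$ products of factors in $[0,1]$ that are constant on cells.

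Let $P_v$ be the product of $J$ over the path from the root to $v$, with the root omitted. Then $P_v$ is a sum of at most $q^{3m}$ such products and is flat. We define

$$F_k=\mathbb E_yP_k,$$

where $y$ is uniform. These functions are flat and satisfy $F_k=e_kF_k$. Note that $P_k=0$ for leaves $k>n$.

For every node $w$,

$$P_w\preceq1,\qquad\quad\sum_{\text{leaves }k\text{ in the subtree of }w}P_k\preceq2P_w. \tag{4}$$

For the first relation, write $1-P_w$ as the sum of $P_{\mathrm{parent}(v)}(1-J(v))$ along the path to $w$. For the second, let $|v|$ denote the height of $v$ and use the telescoping identity

$$\kappa^{|w|}P_w-\sum_kP_k=\sum_{v}\kappa^{|v|-1}P_v\Big(\kappa-\sum_iJ(v_i)\Big).$$

Here $k$ runs over the leaves and $v$ over the inner nodes of the subtree of $w$. In both cases, each term is a nonnegative local function times one of the functions $P$.

Now fix $j$, and let $j=w_0,w_1,\dots,w_m$ be its path to the root. Let $G_l$ be the indicator that $w_0,\dots,w_l$ are all marked, so that $G_0=e_j$, and put $G=G_m$.

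For fixed $y_1,\dots,y_{l-1}$, the function

$$\frac mq\,e_j-\mathbb E_{y_l}(G_{l-1}-G_l)$$

depends only on the labels of $w_0,\dots,w_{l-1}$ and of the children of $w_l$. These labels do not involve $y_l,\dots,y_m$. The function is also nonnegative: if $G_{l-1}=1$, then $e_j=1$ and $\ell_{w_l}(s)-\ell_{w_l}(t)$ is a nonzero polynomial in $y_l$ of degree below $m$. Averaging over the seeds and summing over $l$ gives

$$\mathbb E_y(e_j-G)\preceq\frac{m^2}{q}\,e_j. \tag{5}$$

We turn to the first relation in (3). Every leaf $k>j$ lies in the subtree of exactly one node $w$ that is a right sibling of some $w_{l-1}$, and there are at most $m^2$ such nodes. If $G=1$, then $w$ has a marked sibling to its left. Thus $G\,(m/q-J(w))$ is nonnegative and local, and

$$GP_w=P_{w_l}\,GJ(w)\preceq\frac mq\,P_{w_l}G\preceq\frac mq\,G\preceq\frac mq\,e_j.$$

Since $e_j-G$ is also nonnegative and local, (4) yields

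$$e_j\sum_{k>j}P_k=G\sum_{k>j}P_k+(e_j-G)\sum_{k>j}P_k\preceq\frac{2m^3}{q}\,e_j+2(e_j-G).$$

Averaging and applying (5) proves the claim, because $4m^3/q\le\varepsilon$.

For the second relation, let $U$ consist of the leaves $1,\dots,j$ and their ancestors. If $P_vG\ne0$, then $v$ is marked. Telescoping over $U$ therefore gives

$$G\Big(\sum_{k\le j}P_k-1\Big)=\sum_{\text{inner }v\in U}P_v\cdot\Big[G\,\mathbf 1\{v\text{ marked}\}\Big(\sum_{i:\,v_i\in U}J(v_i)-1\Big)\Big].$$

The function in square brackets is local. To see that it is nonnegative, suppose that $G=1$ and $v$ is marked. If $v=w_l$, then $w_{l-1}$ is marked. If $v$ is not on the path, all its children belong to $U$. In either case the leftmost marked child of $v$ belongs to $U$ and contributes $1$ to the sum.

It follows that $e_j\sum_{k\le j}P_k\succeq G\sum_{k\le j}P_k\succeq G$. Averaging and (5) complete the proof. All relations used were flat. $\square$

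The next lemma is the required certificate for (2).

LEMMA 2. *Let $H(s,t)=\pi_n(s)-20\sum_{k=1}^n\pi_k(s)F_k(s,t)$. Then*

$$D(s,t)=u_n(s)-u_n(t)+(t-s)H(s,t)$$

*is short.*

*Proof.* Put $\rho_k=e_k\,(a_k(s)+a_k(t))$ and $\rho=\sum_k\rho_k$. From $a_k(t)=\sigma_k(s)u_{k-1}(t)+2e_ka_k(t)$, induction gives

$$\pi_k(s)\big(u_k(t)-u_k(s)\big)=t-s+2\sum_{j\le k}\pi_j(s)\,e_ja_j(t). \tag{6}$$

For any sign $\chi=\pm\pi_k\pi_j$ we have $\chi(s)e_ja_j(t)\preceq\rho_j$, since the difference is $e_j\big(a_j(s)+(1-\chi(s))a_j(t)\big)$. Multiplying (6) for $k=n$ by $\pi_n(s)$ thus shows that

$$u_n(s)-u_n(t)+(t-s)\pi_n(s)\succeq-2\rho. \tag{7}$$

If $e_k=1$, the left-hand side of (6) with index $k-1$ equals $-\pi_k(s)\rho_k$. Since $F_k=e_kF_k$,

$$-(t-s)\pi_k(s)F_k=F_k\rho_k+2F_k\sum_{j<k}\pi_k(s)\pi_j(s)e_ja_j(t)\succeq F_k\rho_k-2F_k\sum_{j<k}\rho_j.$$

Sum over $k$ and use the first relation in (3), multiplied by $a_j(s)+a_j(t)$. This gives

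$$-(t-s)\sum_k\pi_k(s)F_k\succeq\sum_kF_k\rho_k-2\varepsilon\rho. \tag{8}$$

It remains to bound $\sum_kF_k\rho_k$ from below. Fix $k$ and start the recursion for $u$ from $\bar u_{k-1}=0$. This produces $\bar u_k=-2^{-k}$ and $\bar u_i=2^{-i}$ for $i>k$. Each step is $1$-Lipschitz, so $|u_i-\bar u_i|\le a_k$ for $i\ge k$.

For $j>k$, let $\gamma_j:\Omega\to\{0,1\}$ indicate that $\sigma_j$ differs from the sign of $\bar u_{j-1}$. If $\gamma_j=1$, then $2^{1-j}\le a_k$. Summing a geometric series shows that $2a_k-\sum_{j>k}2^{1-j}\gamma_j$ is nonnegative, and this function is affine on cells.

Moreover, $a_j\le2^{1-j}$ and $e_j=\gamma_j(s)+\gamma_j(t)-2\gamma_j(s)\gamma_j(t)$. Hence

$$\sum_{j>k}\rho_j\preceq2\sum_{j>k}2^{1-j}\big(\gamma_j(s)+\gamma_j(t)\big)\preceq4\big(a_k(s)+a_k(t)\big).$$

Multiplying by $F_k$ and using the second relation in (3), we obtain

$$(1-\varepsilon)\rho\preceq\sum_j\rho_j\sum_{k\le j}F_k=\sum_kF_k\sum_{j\ge k}\rho_j\preceq5\sum_kF_k\rho_k.$$

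Together with (7) and (8), this gives $D\succeq\big(-2+4(1-\varepsilon)-40\varepsilon\big)\rho=0$. $\square$

We can now prove the main result.

THEOREM 1. *There is an absolute constant $C_0$ such that the following hold for every $n\ge2$.*

1. *There is an $n^{C_0}$-regular problem (1), with rational data of encoding length at most $n^{C_0}$, such that $V=u_n$ on $\Theta$.*
2. *A randomized algorithm constructs an $n^{C_0}$-regular problem (1) in time polynomial in $n$ such that, with probability at least $9/10$, $V=u_n$ on an independently and uniformly chosen cell.*

*Proof.* By Lemmas 1 and 2, we can write

$$H(s,t)=\langle\nu(s),\varphi(t)\rangle,\qquad D(s,t)=\langle\alpha(s),\beta(t)\rangle.$$

Here $\nu,\varphi:\Omega\to\mathbb R^r$ are constant on cells, and $\alpha,\beta:\Omega\to\mathbb R^R_+$ are affine on cells. The dimensions and the absolute values of all entries are bounded by an integer $C=n^{O(1)}$.

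Let $Z=[-1,1]\times[-C,C]^{2r}\times[0,C]^R$, with points written as $z=(z_0,f,g,p)$. For $s\in\Omega$, define the affine function

$$E_s(z)=u_n(s)-z_0+\langle\nu(s),g-sf\rangle-\langle\alpha(s),p\rangle.$$

Every $E_s$ vanishes at all the points $z(t)=(u_n(t),\varphi(t),t\varphi(t),\beta(t))\in Z$.

The functions $E_s$ lie in a space of dimension $d=2r+R+2$. Among those belonging to endpoints of cells, choose a basis $(E_s)_{s\in S}$ of their span with maximal volume. By Cramer's rule, the function of every endpoint is a combination of this basis with coefficients in $[-1,1]$. Since $s\mapsto E_s$ is affine on each cell, the same holds for all $s\in\Omega$.

Put $L=rC+d$ and

$$\Phi_\theta(z)=z_0-L\max\Big\{\|g-\theta f\|_\infty,\ \max_{s\in S}|E_s(z)|\Big\}.$$

Regard $\theta$ as a point of a cell containing it. For $z\in Z$ we have $\langle\alpha(\theta),p\rangle\ge0$, and therefore

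$$z_0\le u_n(\theta)+\langle\nu(\theta),g-\theta f\rangle-E_\theta(z)\le u_n(\theta)+rC\|g-\theta f\|_\infty+d\max_{s\in S}|E_s(z)|.$$

Thus $\Phi_\theta(z)\le u_n(\theta)$, with equality at $z(\theta)$.

Choose an integer $W=n^{O(1)}$ with $|\Phi_\theta(z)|\le W-2$ on $\Theta\times Z$. Then $u_n(\theta)$ is the optimal value of

$$\begin{aligned}\max_{w,z}\quad&w\\ \text{s.t.}\quad&w\le z_0\pm L(g_i-\theta f_i),&&i\in[r],\\ &w\le z_0\pm LE_s(z),&&s\in S,\\ &z\in Z,\quad w\ge-W.\end{aligned}$$

This problem has the form (1). Its size, encoding length, coefficients and feasible points are polynomially bounded. The center of $Z$ together with $w=1-W$ has slack at least $1/2$ in every constraint. This proves the first part.

For the second part, let $S$ consist of the endpoints of $10d$ independent uniform cells. The resulting problem can be written down in polynomial time and is again $n^{O(1)}$-regular. Call a cell *good* if the functions $E_s$ of its two endpoints are combinations, with coefficients in $[-1,1]$, of the same set of at most $d$ sampled functions. The argument above shows that $V=u_n$ on every good cell.

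Now draw one more cell. Of the $10d+1$ cells, at most $d$ contribute to a basis of maximal volume among all their endpoint functions. Each of the others is good with respect to the remaining $10d$ cells. By symmetry, the last cell fails to be good with probability at most $d/(10d+1)<1/10$. $\square$

In the problem of the first part, every $\theta$ lies within $2^{1-n}$ of a reversal of the slope. The derivative has absolute value one wherever it exists, while every difference quotient with step $h$ has absolute value at most $2^{1-n}/h$.

The next result limits how much further such an example can go. We say that $H$ has *rank at most $r$* if the functions $H(s,\cdot)$ span a space of dimension at most $r$.

THEOREM 2. *Suppose $V$ and $H$ satisfy (2), $|H|\le\Lambda$, and $H$ has rank at most $r$. For $\delta,h\in(0,1]$, the set of $\theta\in[-1,1-h]$ with $|V'(\theta+h)-V'(\theta)|>\delta\Lambda$ has Lebesgue measure at most $(45/\delta)^{2r+3}h$.*

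*Proof.* Normalize to $\Lambda=1$ and put $\eta=\delta/9$. By (2), $V$ is $1$-Lipschitz, and its difference quotient between $s$ and $t$ lies between $H(s,t)$ and $H(t,s)$.

The unit ball of an $r$-dimensional normed space can be covered by at most $(5/\eta)^r$ sets of diameter at most $\eta$. We can therefore partition $\Theta$ into at most $(5/\eta)^{r+1}$ classes such that, for $s,t$ in the same class,

$$\|H(s,\cdot)-H(t,\cdot)\|_\infty\le\eta,\qquad|H(s,s)-H(t,t)|\le\eta.$$

For such $s\ne t$, the difference quotient is within $2\eta$ of $H(s,s)$.

Almost every $s$ is a point of differentiability that is not isolated in its class. For these $s$ we get $|V'(s)-H(s,s)|\le2\eta$. Every difference quotient between $s$ and another point of its class is then within $4\eta$ of $V'(s)$.

Let $Y(\theta)=V(\theta+h)-V(\theta)$, so that $|Y|\le h$. Group the points $\theta$ by the pair of classes containing $\theta$ and $\theta+h$. Outside a null set, $|Y'(s)|>9\eta$ implies $|Y(t)-Y(s)|\ge\eta|t-s|$ for all $t$ in the group of $s$. That group is then contained in an interval of length $4h/\eta$. There are at most $(5/\eta)^{2r+2}$ groups, and the bound follows. $\square$

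Letting $\eta\to0$ in the proof shows that $V'(\theta)=H(\theta,\theta)$ almost everywhere. The envelope formula thus reproduces the oscillation in Theorem 1, whichever optimal solutions are used.

If $V=u_n$, then $\Lambda\geq1$, and the choice $h=2^{1-n}$, $\delta=1/\Lambda$ gives

$$n\le1+(2r+3)\log_2(45\Lambda).$$

For an $M$-regular problem we may take $r=\operatorname{rank}B\le M$ and $\Lambda=2M^7$. Hence $n=O(M\log M)$, so the exponent in Theorem 1 is optimal up to a polynomial. If $M=n^{O(1)}$, the rank of $B$ must be of order at least $n/\log n$.

Theorem 2 also covers simultaneous affine changes of $c$ and $b$ with a fixed matrix. In that case (2) holds with $H(s,t)=\langle c',x(t)\rangle+\langle\lambda(s),b'\rangle$, which has rank at most two.

## 3. Lower Bounds for Two-Stage Stochastic Programming

A deterministic problem can be solved exactly, however fast its derivative oscillates. In this section, we show that the oscillation becomes an obstacle once an expectation has to be approximated. It suffices to consider problems with one recourse variable,

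$$\begin{aligned}V(\theta)&=\max\{\langle c,x\rangle+\mathbb E\,Q(x,\xi):(A+\theta B)x\le b\},\\ Q(x,\xi)&=\max\{y\in\mathbb R:\ y\le\langle T_i(\xi),x\rangle,\ i=1,2\},\end{aligned} \tag{9}$$

where $T_i$ is affine in $\xi$ and $\|T_i(\xi)\|_1\le1$. We call (9) $M$-regular if its first-stage problem is $M$-regular.

The recourse is fixed and complete, and $Q$ is $1$-Lipschitz in $x$. Sample average approximation therefore finds $V(\theta)$ to accuracy $\epsilon$, with high probability, from a number of samples polynomial in $M$ and $1/\epsilon$ (Shapiro and Nemirovski 2005).

Both proofs below use a scaled copy of a regular problem (1), with constraints

$$(A+\theta B)x\le\tau b,\qquad0\le\tau\le1. \tag{10}$$

For fixed $\tau$, the maximum of $\langle c,x\rangle$ is $\tau$ times the original optimal value. This includes $\tau=0$, because the original feasible set is bounded. The point $(\bar x/2,1/2)$ shows that regularity is preserved up to a constant factor.

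### 3.1. Sampling Derivatives

For $|\mu|\le1/4$, let $\mathbb P_\mu$ have the density $(1+3\mu\xi)/2$ on $[-1,1]$. Its mean is $\mu$. An estimator may know $\theta$ and the whole model except for $\mu$, and it may use unlimited computation and additional randomness.

THEOREM 3. *For every $n\ge3$ there is an $n^{O(1)}$-regular problem (9), with optimal value $V_\mu$ under $\mathbb P_\mu$, such that the following holds for all but finitely many $\theta\in\Theta$. If $\mu$ is uniform on $[-1/4,1/4]$, every estimator $\hat V'_K$ based on $K\ge1$ independent samples from $\mathbb P_\mu$ satisfies*

$$\mathbb P\Big(|\hat V'_K-V_\mu'(\theta)|\ge\tfrac12\Big)\ge\tfrac12-3\sqrt K\,2^{-n}.$$

*Proof.* Take the problem of Theorem 1 with optimal value $u_{3n}$. Add first-stage variables $\tau_0,\dots,\tau_n$, impose (10) with $\tau=\tau_n$, and require $2|\tau_{k-1}|\le\tau_k+1$ for $k\in[n]$. The objective is

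$$\langle c,x\rangle-\sum_{k=1}^n4^{-k}\tau_k+\mathbb E[\xi\tau_0].$$

All feasible $\tau_k$ lie in $[-1,1]$. The values $\tau_0=\dots=\tau_{n-1}=0$ and $\tau_n=1/2$ leave slack at least one in the constraints linking the $\tau_k$. The problem is therefore $n^{O(1)}$-regular.

We claim that, for fixed $\tau_k\in[-1,1]$, the maximum of $\mu\tau_0-\sum_{i=1}^k4^{-i}\tau_i$ over the earlier variables is $2^{-k}u_k(\mu)\tau_k$ plus a term that depends only on $\mu$ and $k$. This is clear for $k=0$. In the induction step, maximizing over $\tau_{k-1}$ gives

$$2^{-k}|u_{k-1}(\mu)|(\tau_k+1)-4^{-k}\tau_k,$$

in which the coefficient of $\tau_k$ is $2^{-k}u_k(\mu)$. Consequently, for some function $C(\mu)$,

$$V_\mu(\theta)=C(\mu)+\max\{0,\ u_{3n}(\theta)+2^{-n}u_n(\mu)\}.$$

Let $\theta$ be an interior point at which $u_{3n}$ is differentiable. Then $|V_\mu'(\theta)|=1$ if $u_n(\mu)>4^{-n}$, and $V_\mu'(\theta)=0$ if $u_n(\mu)<-4^{-n}$.

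Put $\Delta=2^{1-n}$ and divide $[-1/4,1/4]$ into intervals of length $2\Delta$. Pair each $\mu$ in the left half of such an interval with $\mu+\Delta$. Since $u_n(\mu+\Delta)=-u_n(\mu)$, the two derivatives differ by one for a fraction $1-2^{-n}$ of the pairs.

The densities are at least $1/8$. The $\chi^2$-divergence within a pair, and hence the Kullback–Leibler divergence, is therefore at most $12\Delta^2$. By Pinsker's inequality, the distributions of the $K$ samples are at total variation distance at most $\sqrt{6K}\,\Delta\le5\sqrt K2^{-n}$.

No number is at distance less than $1/2$ from two values that differ by one. For the pairs above, the two error probabilities thus sum to at least $1-5\sqrt K2^{-n}$. Averaging over all pairs gives the lower bound $\frac12(1-2^{-n})(1-5\sqrt K2^{-n})$, which implies the claim. $\square$

A success probability of $2/3$ thus requires $K\ge4^n/324$. In contrast, $V_\mu(\theta)$ is $1$-Lipschitz in $\mu$, so $O(\epsilon^{-2})$ samples determine the optimal value to accuracy $\epsilon$.

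The bound applies to every method that builds a scenario tree or lattice from the samples. It does not contradict the central limit theorem of Terça and Wozabal, which takes the optimal policy as given. It shows that dropping this assumption can cost exponentially many samples.

### 3.2. Computing Derivatives

Knowing the distribution does not remove the difficulty. In the next result, an algorithm receives a rational problem and a bound $M$ on its regularity, and it may read the binary digits of a uniformly distributed $\theta\in\Theta$.

THEOREM 4. *Consider $M$-regular problems (9) in which $\xi$ is uniform on $\{0,1\}^d$. Suppose a randomized algorithm runs in time polynomial in $M$ and the encoding length and, on every such problem, returns $V'(\theta)$ with error below $1/2$ with probability at least $2/3$ over $\theta$ and its own randomness. Then every function in #P can be computed in randomized polynomial time with bounded error. In particular, $\mathrm{NP}\subseteq\mathrm{BPP}$.*

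*Proof.* Given positive integers $w_1,\dots,w_d$ and $\beta$, it is #P-hard to count the $\xi\in\{0,1\}^d$ with $\langle w,\xi\rangle\le\beta$ (see Dyer and Frieze 1988). Define

$$g(\beta)=\mathbb E\min\{\langle w,\xi\rangle,\beta\}\in2^{-d}\mathbb Z\cap[0,\beta].$$

Since $g(\beta+1)-g(\beta)=\mathbb P(\langle w,\xi\rangle>\beta)$, it suffices to compute $g$. By bisection, it suffices to decide whether $g(\beta)>\gamma$ for a given $\gamma\in2^{-d}(\mathbb Z+\frac12)\cap[0,\beta]$.

Put $N=\beta+\sum_iw_i$ and $\eta=(g(\beta)-\gamma)/N$. Choose the smallest $n\ge2$ with $2^{-n}<2^{-d-1}/N$, so that $|\eta|>2^{-n}$. Use the second part of Theorem 1 to construct a problem, and call its optimal value $V_0$. Now maximize

$$\langle c,x\rangle-\frac{\gamma\tau}{N}+\mathbb E\min\Big\{\frac{\tau\langle w,\xi\rangle}{N},\frac{\tau\beta}{N}\Big\}$$

subject to (10). This is an $n^{O(1)}$-regular problem (9), and its optimal value is $V=\max\{0,V_0+\eta\}$.

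With probability at least $9/10$, we have $V_0=u_n$ in a neighborhood of $\theta$. In that case $|V'(\theta)|=1$ if $\eta>0$, and $V'(\theta)=0$ if $\eta<0$. Comparing the absolute value of the algorithm's output with $1/2$ therefore gives the sign of $\eta$ with probability at least $2/3-1/10>1/2$. Independent repetitions and a majority vote make the error small enough for the bisection. $\square$

Both results need perturbations of growing rank. Inequality (2) remains valid for (9), with the polynomially bounded first-stage multipliers. Averaging Theorem 2 over steps in $(0,h)$ bounds the $L^1$-distance between $V'$ and the forward difference quotient with step $h$ by $2\Lambda\big(\delta+(45/\delta)^{2r+3}h\big)$. If $B$ has fixed rank, two optimal values computed to inverse polynomial accuracy therefore approximate the derivative at most parameter values.

## 4. A Multi-Stage Example

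In an MSLP, the relevant rank is that of the deterministic equivalent, and it can be large even if only one coefficient of the model varies. In this section, we give an elementary example. It uses the midpoint recursion of Savitch (1970), with a coin deciding which half is checked.

THEOREM 5. *For every $n\ge1$ there is an MSLP with $n+1$ stages, driven by independent fair coins, in which $\theta$ is a single coefficient of one last-stage equation and*

$$V(\theta)=2^{-n}\,\frac{\sin((2^n+1)\omega)}{\sin\omega},\qquad\theta=2\cos\omega,\quad\omega\in[\pi/3,2\pi/3].$$

*The problem has relatively complete recourse. Its stage dimensions, its coefficients, and the Lipschitz constants of its value functions in the state are bounded independently of $n$.*

*Proof.* Let $X=[-2,2]^2$ and $R=\begin{pmatrix}\theta&-1\\1&0\end{pmatrix}$. The entries of the powers of $R$ have the form $\pm\sin(i\omega)/\sin\omega$ with $i\in\mathbb Z$, so their absolute values are below $2$.

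In each stage, the state is a triple $(a,m,b)\in X^3$. The first stage fixes $a=(1,0)$, chooses $m$ and $b$, and earns $2^{-n}b_1$. In each later stage, a coin determines whether the new pair $(a,b)$ equals the previous $(a,m)$ or the previous $(m,b)$, and a new $m$ is chosen. The last stage pays $2\|b-Ra\|_1$, where one equation defines an auxiliary variable equal to $\theta a_1$.

Every stage is feasible. The penalty is $4$-Lipschitz in $(a,b)$ for the $\ell_1$-norm. Averaging over the coin and maximizing over $m$ do not increase this constant.

Put $N=2^n$. Apart from the irrelevant last choice of $m$, policies correspond to sequences $p_0=(1,0),p_1,\dots,p_N$ in $X$, where the $k$-th scenario ends with $(a,b)=(p_{k-1},p_k)$. The expected profit is

$$2^{-n}\Big[(p_N)_1-2\sum_{k=1}^N\|p_k-Rp_{k-1}\|_1\Big].$$

Since $p_N=R^Np_0+\sum_kR^{N-k}(p_k-Rp_{k-1})$, the bracket is at most $(R^Np_0)_1=\sin((N+1)\omega)/\sin\omega$. Equality holds for the feasible sequence $p_k=R^kp_0$. $\square$

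Differentiation gives

$$V'(\theta)=-\frac{\cos((2^n+1)\omega)}{2\sin^2\omega}+O(2^{-n}).$$

With 53 stages, the horizon of the gas storage study of Terça and Wozabal, the optimal value of this example stays below $2^{-51}$ in absolute value. Its derivative nevertheless oscillates with amplitude about $1/2$ or more.

## 5. Conclusion

Differentiability almost everywhere justifies the envelope formula at a random parameter. We have shown that, for general matrix perturbations, it cannot be strengthened to stability at an inverse polynomial scale, even under polynomial bounds on the data and on the primal and dual solutions. In two-stage problems with such bounds, derivatives to constant accuracy can require exponentially many samples and are #P-hard under randomized reductions, although the optimal values are easy to approximate.

These are worst-case results, and the polynomial in Theorem 1 has a large degree. We do not know the smallest possible degree, or whether the exact sawtooth can be constructed deterministically in polynomial time. It would also be useful to find structural conditions, satisfied by storage and inventory models, that exclude such oscillations when the perturbation has high rank.
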